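# Robust and structural ergodicity of unimolecular reaction networks under nested antithetic integral control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single antithetic integral controller, attached to a stable and output-controllable unimolecular network, yields an ergodic closed loop for all gains once its set-point is large enough. We ask whether this remains true when controllers drive one another. We allow any number of controllers, interconnected by unimolecular reactions. The plant is stable, the sensing species react only by annihilation, and no actuating species promotes its own net production. For cascades of any depth, with arbitrary basal production, we prove that exponential ergodicity with bounded exponential moments holds exactly when a linear balance equation has a positive solution. No time-scale separation is required, and a sharp threshold for interval matrices follows. For general interconnections, we prove exponential ergodicity for all rate constants when the plant species degrade, the production graph is acyclic, and each sensing species is reachable from the source, but only through its partner. Among sign patterns in which all species are reachable, this condition is also necessary, provided that each actuating species either degrades or reaches its partner without crossing another controller.

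## I. Introduction

The antithetic integral controller [1] stores a tracking error as the difference between two species that annihilate each other. It achieves perfect adaptation at low copy numbers and has been built in living cells [2]. It is also *innocuous*: raising its gain does not destroy the ergodicity of a controlled unimolecular network.

Briat and Khammash [3] showed that the hypotheses behind this property can be verified for whole families of networks. For an interval of characteristic matrices, it is enough to examine the two endpoints. For a sign pattern with negative diagonal, the graph must be acyclic and must contain a path from the input to the output. In both cases, a numerical lower bound on the set-point remains. Later work covers exact parameter dependence [4], [5] and delays [6], and Wafi, de Oliveira and Sontag [7] have proved that the solutions of the deterministic closed loop are bounded. All these results concern one controller. Layered feedback [8] and two-output regulation [9] have also been studied, but we know of no ergodicity theorem for antithetic controllers that drive one another.

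Such interconnections are standard in engineering. In *cascade control*, an outer controller supplies the reference of an inner one, and the usual tuning rule is to make the inner loop much faster. That rule cannot be applied when only signs or intervals are known. This suggests the following question: *is innocuousness preserved when controllers are nested, and which wiring diagrams are ergodic for all rate constants?*

The single-controller theorems cannot be iterated, since the plant seen by an outer controller is no longer unimolecular. The linear criterion for bimolecular networks in [10] and [5, Thm. 9] needs a positive linear form conserved by the bimolecular reactions, which annihilation rules out. The dynamical difficulty is windup. While an inner controller holds a large excess of its sensing species, it transmits almost nothing, and the outer controller runs without feedback.

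We give two answers. Theorem IV.1 shows that a cascade of any depth is innocuous whenever its mean balance equation has a positive solution. Theorem V.3 extends the graph condition of [3] to any number of controllers and replaces the numerical bound on the set-point by a further graph condition, *domination*. Its converse holds for the self-limiting controllers defined in Section V.

Both results come from a Lyapunov function built on a maximum of linear forms. Piecewise linear Lyapunov functions are well established for queues [11] and reaction networks [12]. Our drift conditions are modeled on those of Dupuis and Williams [13] and Chen [14] for reflected Brownian motion. Their setting requires a reflection matrix with positive diagonal, whereas the corresponding entry for an outer controller is typically zero.

**Outline.** Section II defines the model and Section III proves an ergodicity criterion. Section IV applies it to cascades and interval matrices, and Section V to sign patterns. Section VI gives an example.

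**Notations.** Inequalities between vectors or matrices are componentwise. We write $|\cdot|$ for the $\ell_1$ norm, $\mathbf 1$ for the vector of ones and $e_i$ for a basis vector. Index sets used as subscripts select subvectors and submatrices. The letter $K$ denotes a finite constant that may change from line to line.

## II. Preliminaries

### A. Networks of antithetic controllers

The species are $X_1,\dots,X_d$ and $Z_1,\dots,Z_m$, where $1\le m\le d$. Let $J=\{1,\dots,m\}$ and $P=\{m+1,\dots,d\}$. Controller $j\in J$ consists of the *actuating species* $X_j$ and the *sensing species* $Z_j$. The $X_i$ with $i\in P$ are the *plant species*. There are finitely many mass-action reactions, of two kinds.

- A *unimolecular reaction* has as its reactant either $\emptyset$ or one molecule of some $X_i$. Its products are arbitrary.
- For each $j\in J$, the *comparison reaction* $X_j+Z_j\to\emptyset$ has propensity $\eta_jx_jz_j$, with $\eta_j>0$.

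The state is $s=(x,z)\in\mathbb Z_{\ge0}^{d+m}$. Only the unimolecular reactions can increase $|s|$, and their total propensity is at most $K(1+|x|)$. Hence the Markov process $S(t)=(X(t),Z(t))$ does not explode.

For a linear form $f$ in $s$, let $Df$ be its drift under the unimolecular reactions alone. This is an affine function of $x$, whose linear part we denote by $D_0f$. It is determined by

$$Dx=Ax+b,\qquad Dz=Cx+\beta,$$

where the characteristic matrix $A$ is Metzler and $b,C,\beta\ge0$.

The *production graph* $\mathcal G$ has one node for each species and a source node $X_0:=\emptyset$. Its edges are

- $X_k\to X_i$ if $k\ne i$ and $A_{ik}>0$, and $X_k\to Z_j$ if $C_{jk}>0$;
- $\emptyset\to X_i$ if $b_i>0$, and $\emptyset\to Z_j$ if $\beta_j>0$.

Comparison reactions contribute no edges, so the control loops are not cycles of $\mathcal G$. A path is *direct* if all its interior nodes are plant species.

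**Assumption (H).** The matrix $A_{PP}$ is Hurwitz stable, $A_{jj}\le0$ for all $j\in J$, and no cycle of $\mathcal G$ contains an actuating species.

Controller $j$ is *ideal* if $A_{jj}=0$. The closed loop of [1], [3] has one ideal controller.

### B. The balance equation

Assume (H) and let $H=-A_{PP}^{-1}$. This matrix is nonnegative, and $H_{ik}>0$ exactly when $i=k$ or there is a path from $X_k$ to $X_i$ within the plant [15]. Write $C=[C_J\ \ C_P]$ and define

$$p=z-x_J+(C_P-A_{JP})Hx_P .$$

This way of eliminating the plant is familiar for one controller [1], [7]. The vector $p$ is unchanged by comparison reactions, and it equals $z$ when $x=0$.

Let $y=(1,x_J)$, indexed by $0,\dots,m$, and let $\Delta=\operatorname{diag}(-A_{jj})_{j\in J}$. Substitution gives $Dp=My$ with $M=\Gamma-R$, where

$$\Gamma=[\beta\ \ \ C_J+\Delta]+C_PH[b_P\ \ A_{PJ}],\qquad R=[b_J\ \ \ A_{JJ}+\Delta]+A_{JP}H[b_P\ \ A_{PJ}].$$

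Both matrices are nonnegative. For $j\in J$ and $0\le i\le m$:

- $R_{ji}>0$ if and only if there is a direct path from $X_i$ to $X_j$. In particular, $R_{jj}=0$ by (H).
- $\Gamma_{ji}>0$ if and only if there is a direct path from $X_i$ to $Z_j$, or $i=j$ and $A_{jj}<0$.

Split off column $0$ by writing $M=[-r\ \ G]$. The *balance equation* is

$$Gu=r. \tag{1}$$

It does not involve the rates $\eta_j$.

We are interested in the following properties, which are versions of those in [3] that need no irreducibility assumption.

> **P1.** There are finitely many closed communicating classes. From every initial state the process enters one of them almost surely, and it is exponentially ergodic on each.
>
> **P2.** Equation (1) has a unique solution $u$, which is positive. From every initial state, $\mathbb E[X_J(t)]\to u$ and $\mathbb E[X_P(t)]\to H(b_P+A_{PJ}u)$.
>
> **P3.** For some $\epsilon>0$ and every initial state, $\sup_t\mathbb E[e^{\epsilon|S(t)|}]<\infty$, and all moments converge.

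Property P2 includes tracking. If an ideal controller has $Dx_j=\mu$ and $Dz_j=\theta x_\ell$, then row $j$ of (1) says that $\mathbb E[X_\ell(t)]\to\mu/\theta$.

## III. An ergodicity criterion

### A. Preliminaries

**Lemma III.1.** *Let $\mathcal F$ be a finite set of linear forms in $s$, none of which is increased by a comparison reaction, and let $\Phi=\max_{f\in\mathcal F}f$. Suppose that, for every nonzero real $s=(x,z)\ge0$, we have $\Phi(s)>0$ and every $f\in\mathcal F$ with $f(s)=\Phi(s)$ satisfies one of the following conditions:*

*(i) $D_0f(x)<0$.*

*(ii) For some $j$ with $z_j>0$, comparison reaction $j$ strictly decreases $f$, and there are $a,K>0$ such that $Df(x')\le-a(1+|x'|)+Kx'_j$ for all $x'\ge0$.*

*Then P1 and P3 hold.*

*Proof.* Let $d_j(f)\ge0$ be the amount by which comparison reaction $j$ decreases $f$, and put

$$\tilde Df(s)=Df(x)-\tfrac12\sum_j\eta_jd_j(f)x_jz_j .$$

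We claim that there is $\alpha>0$ such that, for all $f\in\mathcal F$ and $s\ge0$,

$$|s|\ge1/\alpha\ \text{ and }\ f(s)\ge\Phi(s)-\alpha|s|\quad\Longrightarrow\quad\tilde Df(s)\le-\alpha(1+|x|). \tag{2}$$

Otherwise, take a counterexample $s_n=(x_n,z_n)$ for each $\alpha=1/n$. Along a subsequence, $f$ is fixed and $s_n/|s_n|$ converges to a point $s^*$ with $f(s^*)=\Phi(s^*)$. If (i) holds at $s^*$, then $\limsup\tilde Df(s_n)/|s_n|<0$. If (ii) holds, then $z_{n,j}\to\infty$, so eventually $\tilde Df(s_n)\le-a(1+|x_n|)$. Both conclusions contradict $\tilde Df(s_n)>-(1+|x_n|)/n$.

Let $\mathcal L$ be the generator. We use the inequalities $e^v-1\le v+v^2$ for $|v|\le1$ and $e^v-1\le v/2$ for $-1\le v\le0$. Since the jumps are bounded, for all small $\tau>0$ they give

$$\mathcal Le^{\tau f}\le\tau e^{\tau f}\big(\tilde Df+K\tau(1+|x|)\big),$$

with $K$ independent of $\tau$. Fix such a $\tau$ with $K\tau\le\alpha/2$, and let $W=\sum_{f\in\mathcal F}e^{\tau f}$.

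Let $|s|\ge1/\alpha$. By (2), every form within $\alpha|s|$ of the maximum contributes at most $-\frac12\alpha\tau(1+|x|)e^{\tau f}$ to $\mathcal LW$. For the other forms we use $\tilde Df\le K(1+|x|)$. Thus

$$\mathcal LW\le\tau e^{\tau\Phi}(1+|x|)\big(-\alpha/2+Ke^{-\tau\alpha|s|}\big).$$

Since $e^{\tau\Phi}\ge W/\#\mathcal F$, there is $c>0$ with $\mathcal LW\le-cW$ outside a finite set $\mathcal K$. By compactness, $W\ge e^{\epsilon|s|}$ for some $\epsilon>0$. The Foster–Lyapunov theorem [16] now gives $\sup_t\mathbb E[W(S(t))]<\infty$ and exponential ergodicity on every closed communicating class. It also shows that $\mathcal K$ is reached almost surely from every state.

It follows that every closed class meets $\mathcal K$. It also follows that the process is in $\mathcal K$ at arbitrarily large times, so it reaches a recurrent state. This proves P1. The law of $S(t)$ therefore converges to a mixture of the stationary laws of the closed classes, and the moments converge by uniform integrability. ∎

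### B. Main result

The next proposition reduces the construction of $\mathcal F$ to a problem about the static gains $M$.

**Proposition III.2.** *Assume (H), that $G$ is invertible and that $u=G^{-1}r>0$. Suppose that there are linear forms $g_1,\dots,g_m$ on $\mathbb R^m$ such that:*

*(C1) All coefficients of $y\mapsto g_j(My)$, except possibly that of $y_j$, are nonpositive.*

*(C2) For every nonzero $z\ge0$, the maximum $\max_jg_j(z)$ is positive and is attained only at indices $j$ with $z_j>0$.*

*Then P1–P3 hold for all $\eta_1,\dots,\eta_m>0$.*

*Proof.* We construct two families of forms. The first handles windup, and the second handles states in which $x$ is large.

*Step 1: auxiliary forms.* Let $w=G^{-1}p$, so that $Dw=x_J-u$. We also have

$$D(\mathbf 1^THx_P)=-|x_P|+\mathbf 1^TH(A_{PJ}x_J+b_P).$$

For $K_0$ large, the form $h=\mathbf 1^THx_P-K_0\mathbf 1^Tw$ therefore satisfies

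$$D_0h\le-|x|,\qquad Dh\le-|x|+K_1$$

for some $K_1\ge0$. It is unchanged by comparison reactions.

Choose $K_2$ with $K_2u_j\ge K_1+1$ for all $j\in J$. Choose $\varepsilon>0$ with $\varepsilon Dx_j\le(1+|x|)/2$ for all $j\in J$ and $x\ge0$. Then $h_j=h+K_2w_j+\varepsilon x_j$ satisfies

$$Dh_j\le-\tfrac12(1+|x|)+K_2x_j. \tag{3}$$

*Step 2: the first family.* There is $\sigma>0$ such that every nonzero $s\ge0$ with $|x|\le\sigma|s|$ satisfies

$$\max_ig_i(p)\ge3\sigma|s|,\qquad g_j(p)\ge\max_ig_i(p)-2\sigma|s|\ \Longrightarrow\ z_j>0. \tag{4}$$

Indeed, normalized counterexamples with $\sigma\to0$ would accumulate at a point $(0,z)$ violating (C2).

Choose $\delta>0$ so that $\delta|h(s)|$ and all the $\delta|h_j(s)|$ are at most $\sigma|s|$, and set

$$F_j=g_j(p)+\delta h_j .$$

By (C1) and (3), $DF_j\le-\frac\delta2(1+|x|)+Kx_j$. Comparison reaction $j$ decreases $F_j$ by $\delta\varepsilon$, and the other comparison reactions leave it unchanged. Thus $F_j$ satisfies (ii) wherever $z_j>0$.

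*Step 3: the second family.* Let $B_1,\dots,B_n$ be the strongly connected components of $\mathcal G$ restricted to $X_1,\dots,X_d$, in topological order. By (H), each component is either a single actuating species or a set of plant species whose diagonal block is Hurwitz stable. Hence there are vectors $v_a$ with entries in $(0,1]$ such that $v_a^TA_{B_aB_a}\le0$ [15].

Put $q_a=v_a^Tx_{B_a}$. For some $K_3>0$ and all $x\ge0$,

$$q_a\le|x|\le K_3\max_{a'}q_{a'},\qquad D_0q_a\le K_3\max_{a'<a}q_{a'},$$

where an empty maximum is $0$. Choose $\lambda_n>0$ so large that

$$\lambda_n\max_aq_a+\delta h>\max(F_1,\dots,F_m,2\sigma|s|)\quad\text{whenever }|x|>\sigma|s|. \tag{5}$$

Then choose, for $a=n,\dots,2$,

$$\lambda_{a-1}>\max(\lambda_a,\ K_3\lambda_a^2/\delta),$$

and set $Q_a=\lambda_aq_a+\delta h$. No comparison reaction increases $Q_a$.

*Step 4: verification.* Let $\mathcal F$ consist of all the $F_j$ and $Q_a$, and let $s\ge0$ be nonzero. By (4) and (5), $\Phi(s)\ge2\sigma|s|$.

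If $F_j$ is maximal at $s$, then (5) forces $|x|\le\sigma|s|$. Moreover, $g_j(p)\ge g_i(p)-2\sigma|s|$ for every $i$. By (4), $z_j>0$, so (ii) holds.

If $Q_a$ is maximal at $s$, then $\lambda_aq_a\ge\sigma|s|>0$. For $a=1$ we get $D_0Q_1\le-\delta|x|<0$. For $a>1$, maximality gives $q_{a'}\le\lambda_aq_a/\lambda_{a-1}$ for all $a'<a$. Hence

$$D_0Q_a\le\frac{K_3\lambda_a^2}{\lambda_{a-1}}\,q_a-\delta|x|<0 .$$

In both cases (i) holds.

Lemma III.1 gives P1 and P3. Finally,

$$\frac{d}{dt}\mathbb E[p]=G(\mathbb E[X_J]-u),\qquad \frac{d}{dt}\mathbb E[X_P]=A_{PP}\mathbb E[X_P]+A_{PJ}\mathbb E[X_J]+b_P .$$

Both right-hand sides converge. Their limits are zero because $\mathbb E[p]$ and $\mathbb E[X_P]$ are bounded. This proves P2. ∎

**Remark III.3.** Along the deterministic rate equations, $\dot f\le\tilde Df$ for each $f\in\mathcal F$. By (2), $\Phi$ decreases at rate at least $\alpha$ outside a bounded set. Thus, whenever Proposition III.2 applies, all nonnegative deterministic solutions eventually remain in one compact set. This is a counterpart of [7] for several controllers.

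In both applications, (C2) will be obtained from the following lemma.

**Lemma III.4.** *For $j\in J$, let $\phi_j$ and $\psi_j$ be linear forms on $\mathbb R^m$. Suppose that $\phi_j$ depends only on $z_j,\dots,z_m$, with a positive coefficient on $z_j$. Suppose that $\psi_j$ depends only on $z_{j+1},\dots,z_m$, with nonnegative coefficients. Then there are arbitrarily small $\kappa_j>0$ for which the forms $g_j=\kappa_j\phi_j-\psi_j$ satisfy (C2).*

*Proof.* We show by downward induction that $g_j,\dots,g_m$ satisfy (C2) in the variables $z_j,\dots,z_m$. Any $\kappa_m>0$ starts the induction.

Write $z'=(z_{j+1},\dots,z_m)$. By the induction hypothesis and compactness, $\max_{i>j}g_i\ge\nu|z'|$ on the orthant for some $\nu>0$. Take $\kappa_j$ so small that $\kappa_j\phi_j(0,z')\le\nu|z'|/2$.

If $z'=0$ and $z_j>0$, then $g_j$ is positive and the later forms vanish. If $z'\ne0$, the maximum is positive, and $g_j$ cannot attain it when $z_j=0$. ∎

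## IV. Robust ergodicity of cascades

### A. Preliminaries

We call the network a *cascade* if the following conditions hold.

1. $X_1$ is reachable from $\emptyset$.
2. For $i,j\in J$, there is a direct path from $X_i$ to $X_j$ exactly when $j=i+1$.
3. Each $Z_j$ is reachable from $X_j$, and there is no direct path from $X_i$ to $Z_j$ with $1\le i<j$.

Thus controller $j$ supplies the reference of controller $j+1$, possibly through plant species, and it measures a combination of downstream species. Any species may have a basal production rate.

### B. Main result

**Theorem IV.1.** *For a cascade satisfying (H), the following statements are equivalent:*

*(a) P1–P3 hold.*

*(b) There is a stationary distribution with finite mean.*

*(c) The balance equation (1) has a positive solution.*

*Proof.* Clearly (a) implies (b).

Assume (b), and let $u$ be the stationary mean of $x_J$. Only unimolecular reactions change $p$, and their propensities are integrable. Hence $0=\mathbb E[Dp]=Gu-r$. The support of a stationary distribution is closed under the reactions. From any state, firing reactions along a path from $\emptyset$ to $X_j$ leads to a state with $x_j\ge1$. Therefore $u>0$, which proves (c).

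Assume (c), and let $u$ be a positive solution. Put $n_1=1$ and $n_j=R_{j,j-1}>0$ for $j\ge2$. For $\xi\in\mathbb R^m$, with the convention $\xi_0=0$,

$$(G\xi)_j=\sum_{i\ge j}\Gamma_{ji}\xi_i-n_j\xi_{j-1}.$$

Each of these sums has at least one positive coefficient. Starting from $\chi_m=0$ and $\omega_m=1$, define linear forms $\chi_j$ and numbers $\omega_j>0$ by

$$\chi_{j-1}(z)=\frac1{n_j}\Big(z_j+\sum_{i\ge j}\Gamma_{ji}\chi_i(z)\Big),\qquad\omega_{j-1}=\frac1{n_j}\sum_{i\ge j}\Gamma_{ji}\omega_i,\qquad j=m,\dots,1.$$

The form $\chi_{j-1}$ has nonnegative coefficients, depends only on $z_j,\dots,z_m$, and has a positive coefficient on $z_j$. Downward induction gives

$$\chi_j(G\xi)=\omega_j\xi_m-\xi_j,\qquad j=0,\dots,m. \tag{6}$$

If $G\xi=0$, the case $j=0$ gives $\xi_m=0$, and the other cases then give $\xi=0$. So $G$ is invertible.

Fix $\varepsilon>0$ with $\varepsilon u_m<u_j/\omega_j$ for all $j\in J$, and set

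$$g_j=\frac{\chi_0}{\omega_0}+\kappa_j\chi_{j-1}-(1+\varepsilon)\frac{\chi_j}{\omega_j}.$$

The first term is nonnegative on the orthant and common to all $j$. By Lemma III.4, (C2) therefore holds for some arbitrarily small $\kappa_j>0$.

For $y=(1,x_J)$ we have $My=G\xi$ with $\xi=x_J-u$. By (6),

$$g_j(My)=\frac{1+\varepsilon}{\omega_j}\,\xi_j-(\varepsilon-\kappa_j\omega_{j-1})\,\xi_m-\kappa_j\xi_{j-1}.$$

If $\kappa_j\omega_{j-1}\le\varepsilon$, the coefficient of every $x_i$ with $i\ne j$ is nonpositive. The constant term is at most

$$-u_j/\omega_j+\varepsilon u_m+\kappa_j|u|,$$

which is negative for small $\kappa_j$. Thus (C1) holds, and Proposition III.2 gives (a). ∎

Statement (c) is the linear feasibility problem

$$\text{Find } u\in\mathbb R^m_{>0}\quad\text{s.t.}\quad Gu=r .$$

For the usual cascade architecture it can be solved for a whole interval of plants at once.

In the *standard cascade*, the plant is a unimolecular network on $X_{m+1},\dots,X_d$. The only other reactions are the comparison reactions and

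$$\emptyset\xrightarrow{\ \mu\ }X_1,\qquad X_j\xrightarrow{\ k_j\ }X_j+X_{j+1},\qquad X_{\ell_j}\xrightarrow{\ \theta_j\ }X_{\ell_j}+Z_j,\qquad j\in J,$$

where $\ell_j\in P$ and all rates are positive.

**Corollary IV.2.** *Let $A^-\le A^+$ be Metzler matrices indexed by $P$, with $A^+$ Hurwitz stable, and let $0\le b^-\le b^+$. Suppose that the graph of $A^-$ contains a path, possibly of length zero, from $X_{m+1}$ to each $X_{\ell_j}$. For the standard cascade, the following statements are equivalent:*

*(a) P1–P3 hold for every plant with $A^-\le A_{PP}\le A^+$ and $b^-\le b_P\le b^+$.*

*(b) $\mu/\theta_1>-e_{\ell_1}^T(A^+)^{-1}b^+$.*

*In that case, $\mathbb E[X_{\ell_1}(t)]\to\mu/\theta_1$ for each of these plants.*

*Proof.* Every matrix in the interval is Hurwitz stable [3], so Theorem IV.1 applies. Put $\bar x=H(b_P+k_mu_me_{m+1})$. Equation (1) reads

$$\theta_1\bar x_{\ell_1}=\mu,\qquad k_{j-1}u_{j-1}=\theta_j\bar x_{\ell_j}\quad(j\ge2).$$

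Since $H_{\ell_j,m+1}>0$ for all $j$, it has a positive solution exactly when $\mu/\theta_1>e_{\ell_1}^THb_P$. The matrix $H=\int_0^\infty e^{tA_{PP}}dt$ is nondecreasing in $A_{PP}$. The largest value of this threshold is therefore attained at $(A^+,b^+)$. ∎

The threshold does not depend on the depth of the cascade, on the gains, or on the species measured by the inner controllers.

## V. Structural ergodicity of nested loops

We now allow the interconnection to branch and merge. A node *dominates* a node reachable from $\emptyset$ if it lies on every path from $\emptyset$ to that node. Domination is a partial order on the reachable nodes, and it forms a tree rooted at $\emptyset$; see, e.g., [17].

We call the network *nested* if, for every $j\in J$, the species $Z_j$ is reachable from $\emptyset$ and is dominated by $X_j$. In words, each controller can cut off the entire supply of its own sensing species.

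**Proposition V.1.** *Every nested network satisfying (H) has properties P1–P3.*

*Proof.* All actuating species are reachable from $\emptyset$. By (H), they can be numbered so that $R_{ji}>0$ implies $i<j$. For $0\le j\le m$, let $\mathcal D_j$ be the set of $i\in\{0,\dots,m\}$ such that $X_j$ dominates $X_i$. Let $\mathcal D_j'=\mathcal D_j\setminus\{j\}$. All elements of $\mathcal D'_j$ are larger than $j$.

Every row of $R$ and of $\Gamma$ is nonzero, by reachability. Moreover,

$$\Gamma_{ji}>0\ \Rightarrow\ i\in\mathcal D_j,\qquad\qquad k\in\mathcal D'_j\text{ and }R_{ki}>0\ \Rightarrow\ i\in\mathcal D_j. \tag{7}$$

Indeed, if $i\notin\mathcal D_j$, some path from $\emptyset$ to $X_i$ avoids $X_j$. Appending a direct path would reach $Z_j$ in the first case, and $X_k$ in the second, without meeting $X_j$. Since $k\in\mathcal D_j$ implies $\mathcal D_k\subset\mathcal D_j$, it follows from (7) that the rows of $M$ indexed by $\mathcal D'_j$ vanish outside the columns $\mathcal D_j$.

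We claim that *the kernel of $M_{\mathcal D'_j\mathcal D_j}$ is spanned by a positive vector $y^{(j)}$*. This is a sign-solvability statement in the sense of [18], and we prove it by downward induction on $j$. It is trivial when $\mathcal D'_j$ is empty.

Otherwise, by the tree property, $\mathcal D'_j$ is a disjoint union of sets $\mathcal D_{k_1},\dots,\mathcal D_{k_n}$ with $k_1<\dots<k_n$. By induction, the equations indexed by $\mathcal D'_{k_a}$ say exactly that $y=t_ay^{(k_a)}$ on $\mathcal D_{k_a}$, for some scalar $t_a$. The equation indexed by $k_a$ then becomes

$$t_a\sum_{i\in\mathcal D_{k_a}}\Gamma_{k_ai}\,y^{(k_a)}_i=\sum_iR_{k_ai}\,y_i .$$

The sum on the left is positive. Every index with a positive coefficient on the right belongs to $\mathcal D_j$ and is smaller than $k_a$. It therefore equals $j$ or belongs to some $\mathcal D_{k_{a'}}$ with $a'<a$. Solving successively, each $t_a$ is a fixed positive multiple of $y_j$. This proves the claim.

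For $j=0$, the claim says that $\ker M$ is spanned by a vector $(1,u)$ with $u>0$. Thus $G$ is invertible and $G^{-1}r=u$.

For $j\ge1$, the claim shows that the square matrix $M_{\mathcal D'_j\mathcal D'_j}$ is invertible. We can therefore find a form

$$\phi_j(z)=z_j+\sum_{i\in\mathcal D'_j}c_{ji}z_i$$

such that $\phi_j(My)$ has coefficient zero on each $y_i$ with $i\in\mathcal D'_j$. For $i\notin\mathcal D_j$, its coefficient on $y_i$ is $M_{ji}=-R_{ji}\le0$. Hence the forms $g_j=\kappa_j\phi_j$ satisfy (C1) for all $\kappa_j>0$. Lemma III.4, with $\psi_j=0$, provides (C2), and Proposition III.2 applies. ∎

Basal production that violates domination can always be overcome by raising the references.

**Corollary V.2.** *Take a nested network satisfying (H), and fix $b',\beta'\ge0$. Replace its offsets by $\kappa b+b'$ and $\beta'$. Then P1–P3 hold for all $\kappa$ above a threshold that does not depend on the $\eta_j$.*

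*Proof.* A nested network has $\beta=0$. The change therefore preserves $G$ and replaces $r$ by $\kappa r+r'$ for a fixed $r'$. For large $\kappa$, the new solution $\kappa u+G^{-1}r'$ is positive.

Replace the forms $g_j(z)$ of the preceding proof by $g'_j(z)=g_j(z)+\delta(G^{-1}z)_j$. By (4) with $x=0$, condition (C2) persists for small $\delta>0$. The coefficients in (C1) of the $y_i$ with $i\notin\{0,j\}$ are unchanged. Finally, $g'_j(-r)\le-\delta u_j<0$, so $g'_j(-\kappa r-r')<0$ for large $\kappa$. Proposition III.2 applies. ∎

A *sign pattern* $\Sigma$ prescribes the signs of all entries of $(A,b,C,\beta)$, and hence determines $\mathcal G$. Controller $j$ is *self-limiting* if $A_{jj}<0$ or there is a direct path from $X_j$ to $Z_j$. For example, ideal controllers that each close a loop through a shared plant are self-limiting.

**Theorem V.3.** *Let $\Sigma$ be a sign pattern in which every species is reachable from $\emptyset$ and $A_{jj}\le0$ for $j\in J$. Consider the following statements:*

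*(a) Every network with pattern $\Sigma$ satisfies (H) and P1–P3.*

*(b) Every network with pattern $\Sigma$ has a stationary distribution.*

*(c) $A_{ii}<0$ for all $i\in P$, the graph $\mathcal G$ is acyclic, and $X_j$ dominates $Z_j$ for all $j\in J$.*

*Then (c) implies (a), and (a) implies (b). If every controller is self-limiting, the three statements are equivalent.*

*Proof.* Under (c), the matrix $A_{PP}$ is triangular after reordering and has negative diagonal. Thus (H) holds, and Proposition V.1 gives (a). Clearly (a) implies (b).

Now assume (b), with all controllers self-limiting. We use *canonical* networks with pattern $\Sigma$. In these, each edge is realized by one reaction that creates a molecule of its head without consuming its tail. A negative diagonal entry is realized by $X_i\to\emptyset$, and a positive one by $X_i\to2X_i$. By (b), every such network has a recurrent state.

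*Step 1: the diagonal.* Suppose that $A_{ii}\ge0$ for some $i\in P$. Then $x_i$ never decreases, and from every state it can be increased. No state is recurrent, which is a contradiction.

*Step 2: cycles.* Suppose that $\mathcal G$ has a cycle, with index set $I\subset\{1,\dots,d\}$. Give its edges rate $\Lambda$ and all other reactions rate $1$. Let

$$f=\sum_{i\in I}x_i-\sum_{j\in I\cap J}z_j-\sum_{i\notin I}x_i .$$

Every reaction changes $f$ by $0$ or $\pm1$, and no comparison reaction decreases it. When $f\ge1$, we have $1+|x|\le2|x_I|$. The total rate of decreases is then at most $K|x_I|$, with $K>0$ independent of $\Lambda$. The total rate of increases is at least $\Lambda|x_I|$.

Take $\Lambda=2K$. As long as $f\ge1$, its successive values dominate a random walk that steps up with probability $2/3$. Hence $f\to\infty$ with positive probability from every state with $f\ge1$. Such a state can be reached from any state, by producing one molecule on the cycle and then firing cycle reactions. Again no state is recurrent.

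*Step 3: bounds on the stationary means.* Let $\bar x\in[0,\infty]^d$ be the mean of $x$ under a stationary distribution of a canonical network. Consider the function $x_i$ for $i\in P$, or $x_i-z_i$ for $i\in J$. It has unit jumps and is unchanged by comparison reactions.

Its numbers of jumps from $n$ to $n+1$ and from $n+1$ to $n$ during $[0,t]$ differ by at most one. Take expectations, divide by $t$, let $t\to\infty$, and sum over $n$. This gives the identities

$$L_i:=b_i+\sum_{k\ne i}A_{ik}\bar x_k=|A_{ii}|\bar x_i+(C\bar x+\beta)_i \tag{8}$$

in $[0,\infty]$. The last term is absent for $i\in P$, and terms with zero coefficient are omitted.

We claim that

$$\bar x_i\le KL_i, \tag{9}$$

where $K$ does not depend on the rates of edges entering actuating species. This is immediate if $A_{ii}<0$. Otherwise $i\in J$ and there is a direct path from $X_i$ to $Z_i$. Applying (8) at its interior nodes gives $(C\bar x)_i\ge c\,\bar x_i$. Here $c>0$ depends only on the edge rates and degradation rates along that path, which proves (9).

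Since $\mathcal G$ is acyclic, (9) and induction in topological order show that $\bar x$ is finite.

*Step 4: domination.* Suppose that some path from $\emptyset$ to $Z_j$ avoids $X_j$. Give all edges entering $X_j$ the rate $\varepsilon\in(0,1]$. Fix the remaining $N$ unimolecular rates to be positive and algebraically independent over $\mathbb Q$. For each $\varepsilon$, choose a stationary distribution.

By (9), the means $\bar x$ are bounded uniformly in $\varepsilon$, and $\bar x_j=O(\varepsilon)$. Let $x^*$ be a limit point as $\varepsilon\to0$, and put $x_0^*=1$. Then $x^*_j=0$, and $x^*$ satisfies (8) and (9) with $\varepsilon=0$.

Equation $j$ in (8) gives $(Cx^*+\beta)_j=0$. Hence $x^*$ vanishes at the node preceding $Z_j$ on the chosen path. Let $X_i$ be the first node of that path at which $x^*$ vanishes, and let $T=\{k\ge1:x_k^*>0\}$. Then $i\notin T\cup\{0,j\}$ and $j\notin T$.

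For each $k\in T\cup\{i\}$, the sum $L_k$ contains a positive term. For $k=i$, it comes from the preceding node of the path. For $k\in T$, this follows from (9). Let $\rho_k$ be the rate constant in that term.

Each rate constant occurs only once in the system (8). We can therefore solve equation $k$ for $\rho_k$, as a rational function of $x^*_T$ and of the rates that were not selected. All $N$ rates then lie in a field generated over $\mathbb Q$ by

$$\#T+\big(N-\#T-1\big)=N-1$$

numbers. This contradicts their algebraic independence. ∎

Condition (c) can be checked with $m+1$ graph searches: one to detect cycles, and one from $\emptyset$ with $X_j$ deleted, for each $j$.

**Remark V.4.** Condition (c) does not involve the diagonal entries of the actuating species. For every pattern considered in the theorem, self-limiting or not, it is therefore necessary and sufficient for ergodicity at all rates *whether or not the actuating species degrade*.

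Domination is also tested one controller at a time, so structural ergodicity composes.

**Corollary V.5.** *Let $\Sigma$ be as in Theorem V.3, and suppose that each $Z_j$ is reachable from $X_j$. Form $\Sigma_j$ by keeping only controller $j$: delete the other sensing species, and turn the other actuating species into degrading plant species. If every $\Sigma_j$ satisfies statement (b), then $\Sigma$ satisfies statement (a).*

*Proof.* The only controller of $\Sigma_j$ is self-limiting, so $\Sigma_j$ satisfies (c). The deleted nodes have no outgoing edges. Hence these $m$ conditions together give (c) for $\Sigma$. ∎

## VI. Example

Consider a gene with mRNA $X_3$ and protein $X_4$. An outer controller measures the protein and supplies the reference of an inner controller, which measures the mRNA. The reactions are listed in Table I. All rates other than $b_3$ and $\beta_2$ are positive.

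*Table I. Cascade control of gene expression.*

| Reaction | Propensity |
|---|---|
| $\emptyset\to X_1$ | $\mu$ |
| $X_i\to X_i+X_{i+1}$, $i=1,2,3$ | $k_ix_i$ |
| $X_i\to\emptyset$, $i=3,4$ | $\gamma_ix_i$ |
| $X_4\to X_4+Z_1$ | $\theta_1x_4$ |
| $X_3\to X_3+Z_2$ | $\theta_2x_3$ |
| $X_j+Z_j\to\emptyset$, $j=1,2$ | $\eta_jx_jz_j$ |
| $\emptyset\to X_3$ | $b_3$ |
| $\emptyset\to Z_2$ | $\beta_2$ |

The zero state is reachable from every state. First produce one molecule of each $X_i$, then equalize each $x_j$ and $z_j$ by further production, and finally annihilate and degrade everything. There is thus exactly one closed class.

**Scenario 1.** Let $b_3=\beta_2=0$. The graph is acyclic and nested. By Theorem V.3, the network is exponentially ergodic and $\mathbb E[X_4(t)]\to\mu/\theta_1$ for all rates.

For comparison, replace the two controllers by the linear integrators $\dot x_1=\mu-\theta_1x_4$ and $\dot x_2=k_1x_1-\theta_2x_3$. With all rates other than $k_1$ equal to one, the characteristic polynomial is

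$$\lambda^4+2\lambda^3+2\lambda^2+\lambda+k_1 .$$

This linear cascade is unstable for $k_1>3/4$.

Theorem V.3 also decides which shortcuts are harmless. Adding $X_1\to X_1+X_4$ preserves domination, and hence ergodicity for all rates. Adding $X_1\to X_1+X_3$ creates a path to $Z_2$ that avoids $X_2$. Both controllers are then self-limiting, and the proof of the theorem gives rates for which no stationary distribution exists.

**Scenario 2.** Let $b_3,\beta_2\ge0$ be arbitrary. With $\bar x_3=\gamma_4\mu/(k_3\theta_1)$, the balance equation gives

$$u_1=\frac{\theta_2\bar x_3+\beta_2}{k_1},\qquad u_2=\frac{\gamma_3\bar x_3-b_3}{k_2}.$$

By Theorem IV.1, P1–P3 hold exactly when

$$\frac{\mu}{\theta_1}>\frac{k_3b_3}{\gamma_3\gamma_4}.$$

If $b_3=0$ and $\beta_2>0$, this holds for all rates, although $X_2$ does not dominate $Z_2$. Here the outer controller is not self-limiting, so that hypothesis cannot be dropped from the converse in Theorem V.3. If $X_1$ is also made to degrade at rate $\gamma_1>0$, the condition becomes $\mu>\gamma_1\beta_2/k_1$. It is then no longer structural, in agreement with Remark V.4.

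## VII. Conclusion

For the unimolecular interconnections considered here, innocuousness survives nesting. Under (H), a cascade of any depth is exponentially ergodic as soon as its balance equation has a positive solution. For sign patterns with a degrading plant and all species reachable, acyclicity and domination guarantee ergodicity for all rates. They are also necessary when the controllers are self-limiting, or when ergodicity must persist under degradation of the actuating species.

We have not classified all sign patterns containing ideal controllers without a direct loop. Scenario 2 shows that some of these are structurally ergodic without being nested. Networks in which the sensing species degrade or act on the plant are also outside the present results.
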